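\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\emp}{\varnothing}
\newcommand{\pinf}{+\infty}
\newcommand{\weakly}{\rightharpoonup}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\card}{card}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{notation}[theorem]{Notation}
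\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}
\numberwithin{equation}{section}
\title{\sffamily STRONGLY CONVERGENT OUTER APPROXIMATION\\
WITH MINIMAL MEMORY FOR CONSTRAINED\\
COMPOSITE FIXED POINT PROBLEMS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Brice\~no-Arias introduced an outer approximation method for constrained
fixed point problems in which firmly nonexpansive operators are composed
with Lipschitz pseudo contractions. It converges weakly under a
hypothesis on the weak cluster points of its orbit. We append to each
iteration explicit projections onto balls centered at stored iterates.
With the same operator evaluations and the same summable errors, the
orbit then converges strongly without that hypothesis, and closedness in
norm suffices to identify the limit as a solution. The number of stored
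vectors may tend to infinity arbitrarily slowly. We prove that this is
optimal among all deterministic methods built from linear combinations
and scalar products, even if only weak convergence is required. As an
application, we solve countable systems of constrained monotone
inclusions activated in an arbitrary order.
\end{abstract}

{\small\noindent
{\bfseries Mathematics Subject Classification:}
Primary 47J25; Secondary 47H05, 47H09, 65K15, 90C25, 90C60.

\noindent
{\bfseries Keywords:} fixed point problem, memory lower bound, monotone
inclusion, outer approximation, pseudo contraction, strong convergence,
unrestricted control.}

\section{Introduction}

We study the following problem, which was formulated in \cite{Bric11}.

\begin{problem}
\label{prob:1}
The data are a real Hilbert space $\HH$, a closed convex set
$S\subset\HH$, a number $\varepsilon\in\left]0,1\right[$, firmly
nonexpansive operators $T_n\colon\HH\to\HH$, and pseudo contractions
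$R_n\colon\dom R_n\subset\HH\to\HH$ for which $\Id-R_n$ is
$(1-\varepsilon)$--Lipschitz continuous ($n\in\NN$). One seeks a point of
\begin{equation}
Z=\menge{x\in S}{(\forall n\in\NN)\;\; x\in\dom R_n\;\text{and}\;
T_nR_nx=x}.
\end{equation}
\end{problem}

The method of \cite{Bric11} extends Tseng's splitting \cite{Tsen00}. It
computes a point $z_n$ from $x_n$ by inexact evaluations of $R_n$, $T_n$,
and $R_n$, and then applies the projector $Q_n$ onto a half-space which
contains $S$. The main theorem of that paper,
\cite[Theorem~2.2]{Bric11}, states that an infinite orbit converges weakly
to a solution if $Z\neq\emp$ and
\begin{equation}
\label{e:weak}
\big[\,x_{k_n}\weakly x,\;\; x_n-T_nR_nx_n\to0,\;\; z_n-x_n\to0,\;\;
z_n-Q_nz_n\to0\,\big]\quad\Rightarrow\quad x\in Z.
\end{equation}
The convergence need not be strong, since the proximal point algorithm is
a special case \cite{Gule91}. Moreover, \eqref{e:weak} is used to prove
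that a limit exists, and not only to identify it. In the applications of
\cite{Bric11} it is secured by requiring that each constraint reappear
within a bounded number of iterations.

Tseng's method has since been extended in many ways; see
\cite{Comb24}. Strong convergence with bounded memory can be obtained by
Haugazeau's technique \cite{Baus01,Bui20}, with exact evaluations and
again under a condition of type \eqref{e:weak}. When the operators are
merely used infinitely often, the classical weak convergence theorems for
products of projections concern special situations, such as subspaces
\cite{Amem65} or three sets \cite{Dye92}; see \cite{Boro22}. Dykstra's
algorithm, which keeps one vector for each set, is studied under such
orderings in \cite{Hund97}. The work closest to ours is on methods that
accumulate all their cuts, such as the shrinking projection method
\cite{Comb00,Taka08}. Their orbits converge in norm without
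\eqref{e:weak}. However, iteration $n$ stores about $n$ half-spaces and
projects onto their intersection, and a single inexact evaluation may cut
off $Z$ for good.

In this paper we determine how much memory is needed to dispense with
\eqref{e:weak}. In Section~\ref{sec:2} we show that any amount tending to
infinity yields strong convergence. The steps are explicit and the errors
need not be known. The theorem of \cite{Bric11} is recovered when no past
iterate is stored. Section~\ref{sec:3} treats monotone inclusions and
constraints activated in an arbitrary order. In Section~\ref{sec:4} we
prove the matching lower bound: in a large class of methods, such a
guarantee forces the memory to tend to infinity.

\begin{notation}
We write $\scal{\cdot}{\cdot}$ and $\|\cdot\|$ for the scalar product and
the norm of $\HH$, and $\weakly$ and $\to$ for weak and strong
convergence. Weak cluster points are sequential. The projector onto a
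nonempty closed convex set $C$ is $P_C$. For the closed ball
$C=B(v;\rho)$ and $w\notin C$, we have $P_Cw=v+\rho(w-v)/\|w-v\|$. An
operator $T$ is firmly nonexpansive if
$\scal{Tx-Ty}{x-y}\geq\|Tx-Ty\|^2$ for all $x$ and $y$ or, equivalently,
if $2T-\Id$ is nonexpansive. An operator $R$ is a pseudo contraction if
$\|Rx-Ry\|^2\leq\|x-y\|^2+\|(\Id-R)x-(\Id-R)y\|^2$ on $\dom R$ or,
equivalently, if $\Id-R$ is monotone.
\end{notation}

\section{Algorithm and convergence}
\label{sec:2}

The first five lines of the routine below are the iteration of
\cite{Bric11}. The sixth accumulates the squared residuals in a scalar
$\sigma_n$. The last pulls the new point towards the stored iterates
$(x_j)_{j\in K_{n+1}}$, from the oldest to the newest.

\begin{algorithm}
\label{algo:1}
In the setting of Problem~\ref{prob:1}, take $x_0\in\dom R_0$,
$\sigma_0=0$, relaxations $\lambda_n\in[\varepsilon,1]$, and errors
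$a_n,b_n,c_n\in\HH$ with
$\sum_{n\in\NN}(\|a_n\|+\|b_n\|+\|c_n\|)<\pinf$. Let each $Q_n$ be the
projector onto a closed convex superset of $S$, for instance a half-space.
Choose index sets such that
\begin{equation}
\label{e:K}
K_0=\emp\quad\text{and}\quad(\forall n\in\NN)\quad
K_{n+1}\subset K_n\cup\{n\},
\end{equation}
and iterate
\begin{equation}
\label{e:iter}
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
y_n=R_nx_n+a_n\\
q_n=T_ny_n+b_n\\
r_n=R_nq_n+c_n\\
z_n=x_n-y_n+r_n\\
u_n=x_n+\lambda_n(Q_nz_n-x_n)\\
\sigma_{n+1}=\sigma_n+\lambda_n\big(\varepsilon\|x_n-q_n\|^2
+\|z_n-Q_nz_n\|^2\big)\\
x_{n+1}=\Pi_nu_n.
\end{array}
\right.
\end{equation}
Here $\Pi_n=\Id$ if $K_{n+1}=\emp$. If $K_{n+1}=\{j_1<\cdots<j_p\}$, then
\begin{equation}
\label{e:Pi}
\Pi_n=P_{C_{n,j_p}}\cdots P_{C_{n,j_1}},\quad\text{where}\quad
C_{n,j}=B\big(x_j;\sqrt{\sigma_{n+1}-\sigma_j}\,\big).
\end{equation}
As in \cite{Bric11}, the routine stops if $q_n\notin\dom R_n$ or
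$x_{n+1}\notin\dom R_{n+1}$. The set of indices that are never discarded
is $K_\infty=\menge{j\in\NN}{(\forall n>j)\;j\in K_n}$.
\end{algorithm}

The central assertion of the next theorem is \ref{t:iii}.

\begin{theorem}
\label{t:1}
Let $Z\neq\emp$ and let $(x_n)_{n\in\NN}$ be an infinite orbit of
Algorithm~\ref{algo:1}. Then the following hold.
\begin{enumerate}
\item\label{t:i}
$(x_n)_{n\in\NN}$ is bounded, $\sigma_n\uparrow\sigma_\infty<\pinf$, and
\[
\sum_{n\in\NN}\big(\|x_n-T_nR_nx_n\|^2+\|z_n-x_n\|^2
+\|z_n-Q_nz_n\|^2\big)<\pinf.
\]
\item\label{t:ii}
$(\forall n\in\NN)(\forall j\in K_n)\;\;
\|x_n-x_j\|^2\leq\sigma_n-\sigma_j$.
\item\label{t:iii}
If $K_\infty$ is infinite, then $(x_n)_{n\in\NN}$ converges strongly to a
point $\overline{x}$. We have $Q_n\overline{x}\to\overline{x}$ and, if
$\overline{x}\in\bigcap_{n\in\NN}\dom R_n$, also
$T_nR_n\overline{x}\to\overline{x}$. Moreover, $\overline{x}\in Z$
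provided that, for every $x\in\HH$,
\begin{equation}
\label{e:strong}
\big[\,x_n\to x,\;\; x_n-T_nR_nx_n\to0,\;\; z_n-x_n\to0,\;\;
z_n-Q_nz_n\to0\,\big]\;\;\Rightarrow\;\; x\in Z.
\end{equation}
\item\label{t:iv}
If $K_\infty=\emp$ and \eqref{e:weak} holds, then $(x_n)_{n\in\NN}$
converges weakly to a point of $Z$.
\item\label{t:v}
If $0\in K_\infty$, all the errors vanish, and some weak cluster point $x$
of $(x_n)_{n\in\NN}$ lies in $Z$, then $x_n\to x$ and
$\|x-x_0\|=\min_{z\in Z}\|z-x_0\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $z\in Z$ and define $\Phi\colon x\mapsto1+\|x-z\|^2$. For every
$n\in\NN$, set
\[
B_n=\Id-R_n,\quad\omega_n=\|a_n\|+\|b_n\|+\|c_n\|,\quad
\eta_n=2\omega_n+(2+\varepsilon^{-1})\omega_n^2,
\]
so that $\sum_{n\in\NN}\eta_n<\pinf$, and set
\[
\Gamma_n=\max_{j\in K_n\cup\{n\}}\big(\Phi(x_j)+\sigma_j\big).
\]

\ref{t:i}: We start with a version of the one-step estimate of
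\cite{Bric11,Tsen00}. Let $n\in\NN$, $h=y_n-R_nz$, and
$d=T_ny_n-T_nR_nz$. Then $q_n-z=d+b_n$ and, since $R_n$ is
$2$--Lipschitz continuous, $\|h\|\leq2\|x_n-z\|+\|a_n\|$. Firm
nonexpansiveness gives $\scal{d}{h-d}\geq0$, $\|d\|\leq\|h\|$, and
$\|h-2d\|\leq\|h\|$. Since
\[
x_n-z_n=(h-d-b_n)+(B_nq_n-B_nz)-c_n
\]
and $B_n$ is monotone, we obtain
\begin{align}
\label{e:1}
\scal{q_n-z}{x_n-z_n}
&\geq\scal{d}{h-d}+\scal{b_n}{h-2d}-\|b_n\|^2-\|c_n\|\,\|d+b_n\|
\nonumber\\
&\geq-(\|b_n\|+\|c_n\|)(\|h\|+\|b_n\|)\nonumber\\
&\geq-\omega_n(2\|x_n-z\|+\omega_n).
\end{align}
Next, $z_n-q_n=B_nx_n-B_nq_n-a_n+c_n$. Hence, by convexity of the square,
\begin{equation}
\label{e:2}
\|z_n-q_n\|^2\leq\big((1-\varepsilon)\|x_n-q_n\|+\omega_n\big)^2
\leq(1-\varepsilon)\|x_n-q_n\|^2+\varepsilon^{-1}\omega_n^2.
\end{equation}
From \eqref{e:1}, \eqref{e:2}, and
$\Phi(x_n)\geq\max\{1,2\|x_n-z\|\}$ we get
\begin{align*}
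\Phi(z_n)&=\Phi(x_n)-\|x_n-q_n\|^2+\|z_n-q_n\|^2
-2\scal{q_n-z}{x_n-z_n}\\
&\leq(1+\eta_n)\Phi(x_n)-\varepsilon\|x_n-q_n\|^2.
\end{align*}
Since $Q_nz=z$, we also have
$\Phi(Q_nz_n)\leq\Phi(z_n)-\|z_n-Q_nz_n\|^2$. The convexity of $\Phi$ now
yields $\Phi(u_n)+\sigma_{n+1}\leq(1+\eta_n)\Phi(x_n)+\sigma_n$. Thus
$u_n$ belongs to
\[
E_n=\menge{w\in\HH}{\Phi(w)+\sigma_{n+1}\leq(1+\eta_n)\Gamma_n}.
\]

We claim that each projector in \eqref{e:Pi} maps $E_n$ into itself,
although its ball need not contain $z$. Take $j\in K_{n+1}$ and
$w\in E_n\smallsetminus C_{n,j}$, and put
$\rho=\sqrt{\sigma_{n+1}-\sigma_j}$ and
$\theta=\rho/\|w-x_j\|\in\left[0,1\right[$. Then
$P_{C_{n,j}}w=\theta w+(1-\theta)x_j$ and
$\theta\|w-x_j\|^2\geq\rho^2$. Therefore
\begin{align*}
\Phi(P_{C_{n,j}}w)+\sigma_{n+1}
&=\theta\Phi(w)+(1-\theta)\Phi(x_j)
-\theta(1-\theta)\|w-x_j\|^2+\sigma_{n+1}\\
&\leq\theta\big(\Phi(w)+\sigma_{n+1}\big)
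+(1-\theta)\big(\Phi(x_j)+\sigma_j\big)\\
&\leq(1+\eta_n)\Gamma_n,
\end{align*}
because $j\in K_n\cup\{n\}$. This proves the claim. Hence
$x_{n+1}\in E_n$ and, by \eqref{e:K},
\begin{equation}
\label{e:Gamma}
\Gamma_{n+1}\leq(1+\eta_n)\Gamma_n.
\end{equation}
The sequence $\Gamma_n/\prod_{k<n}(1+\eta_k)$ is thus nonincreasing, and
$(\Gamma_n)_{n\in\NN}$ converges. It follows that $(x_n)_{n\in\NN}$ and
$(\sigma_n)_{n\in\NN}$ are bounded. As $\lambda_n\geq\varepsilon$, the
sequences $\|x_n-q_n\|$ and $\|z_n-Q_nz_n\|$ are square summable. It
remains to note that $\|x_n-T_nR_nx_n\|\leq\|x_n-q_n\|+\omega_n$ and, by
\eqref{e:2}, that $\|z_n-x_n\|\leq2\|x_n-q_n\|+\omega_n$.

\ref{t:ii}: The assertion is void for $n=0$. Assume that it holds up to
rank $n$ and let $j\in K_{n+1}$. If $l\in K_{n+1}$ and $l>j$, then
\eqref{e:K} implies that $j\in K_l$. Hence
$\|x_l-x_j\|^2\leq\sigma_l-\sigma_j$, and $x_l\in C_{n,j}$. In
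\eqref{e:Pi}, each projector applied after $P_{C_{n,j}}$ replaces its
argument by a convex combination of that argument and such a point $x_l$.
So it maps $C_{n,j}$ into itself, and $x_{n+1}\in C_{n,j}$.

\ref{t:iii}: For $j\in K_\infty$ and $n,l>j$, \ref{t:ii} gives
$\|x_n-x_l\|\leq2\sqrt{\sigma_\infty-\sigma_j}$. Since $j$ can be taken
arbitrarily large, $(x_n)_{n\in\NN}$ is a Cauchy sequence. The other
assertions follow from \ref{t:i} and the inequalities
\begin{align*}
\|\overline{x}-Q_n\overline{x}\|&\leq\|\overline{x}-z_n\|+\|z_n-Q_nz_n\|,\\
\|\overline{x}-T_nR_n\overline{x}\|&\leq3\|\overline{x}-x_n\|
+\|x_n-T_nR_nx_n\|.
\end{align*}

\ref{t:iv}: A discarded index never returns, so
$\min(K_n\cup\{n\})\to\pinf$. By \ref{t:i} and \ref{t:ii},
$\Gamma_n-\Phi(x_n)-\sigma_n\to0$. Hence $(\|x_n-z\|)_{n\in\NN}$
converges for every $z\in Z$. By \ref{t:i} and \eqref{e:weak}, every weak
cluster point lies in $Z$. By Opial's lemma \cite[Lemma~2.47]{Livre},
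these two properties imply weak convergence to a point of $Z$.

\ref{t:v}: Here $\eta_n\equiv0$, and \eqref{e:Gamma} yields
\begin{equation}
\label{e:exact}
(\forall z\in Z)(\forall n\in\NN)\quad
\|x_n-z\|^2+\sigma_n\leq\|x_0-z\|^2.
\end{equation}
By \ref{t:ii}, $\|x_n-x_0\|^2\leq\sigma_n$. Hence
$\|x-x_0\|^2\leq\sigma_\infty\leq\|z-x_0\|^2$ for every $z\in Z$. Taking
$z=x$ in \eqref{e:exact}, we conclude that
$\|x_n-x\|^2\leq\sigma_\infty-\sigma_n\to0$.
\end{proof}

\begin{remark}
\label{r:1}
For $K_n\equiv\emp$, Theorem~\ref{t:1}\ref{t:iv} gives
\cite[Theorem~2.2]{Bric11}. In \ref{t:iii} the convergence is strong and
needs no condition on cluster points, and \eqref{e:strong} is implied by
\eqref{e:weak}. The memory can grow as slowly as desired. Indeed, given
integers $m_n\geq1$ with $m_n\to\pinf$, choose $k_1<k_2<\cdots$ so that
$m_n\geq i+1$ whenever $n>k_i$, and set $K_n=\menge{k_i}{k_i<n}$. Then
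$K_\infty$ is infinite, and only $1+\card K_n\leq m_n$ vectors are carried
into iteration $n$.
\end{remark}

\section{Systems of monotone inclusions with convex constraints}
\label{sec:3}

In \cite[Section~3]{Bric11}, one inclusion is solved under finitely many
constraints, which are visited cyclically. We allow countably many
inclusions and constraints, with no bound on the delay between two visits.

\begin{notation}
The resolvent of a maximally monotone operator $A$ is the firmly
nonexpansive operator $J_A=(\Id+A)^{-1}$, and $\partial f$ is the
subdifferential of $f$. We use two standard facts \cite{Livre}. If
$p_n\weakly p$, $w_n\to w$, and $w_n\in Ap_n$, then $w\in Ap$. If
$f\colon\HH\to\RR$ is continuous and convex, then it is weakly lower
semicontinuous, and $\partial f$ has nonempty values and is locally
bounded.
\end{notation}

\begin{problem}
\label{prob:2}
Let $I$ be a nonempty countable set and let $D\subset\HH$ be convex. For
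each $i\in I$ we are given a maximally monotone operator $A_i$ with
$\dom A_i\subset D$, a monotone $\chi_i$--Lipschitz continuous operator
$B_i\colon D\to\HH$ ($\chi_i>0$) such that $A_i+B_i$ is maximally
monotone, and a continuous convex function $f_i\colon\HH\to\RR$. One seeks
$x\in\HH$ such that
\[
(\forall i\in I)\quad0\in A_ix+B_ix\quad\text{and}\quad f_i(x)\leq0.
\]
\end{problem}

Assume that a solution exists, and fix a selection $s_i$ of
$\partial f_i$. The subgradient projector $G_i$ is given by
$G_ix=x-f_i(x)s_i(x)/\|s_i(x)\|^2$ if $f_i(x)>0$, and by $G_ix=x$
otherwise.

\begin{algorithm}
\label{algo:2}
Let $(i_n)_{n\in\NN}$ be a sequence in $I$ which takes every value
infinitely often. Take $\varepsilon\in\left]0,1/2\right]$, step sizes with
$\gamma_n\chi_{i_n}\in[\varepsilon,1-\varepsilon]$, and absolutely
summable errors $(a_n)_{n\in\NN}$, $(d_n)_{n\in\NN}$, $(c_n)_{n\in\NN}$.
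With $K_n$ and $\Pi_n$ as in Algorithm~\ref{algo:1}, $x_0\in D$, and
$\sigma_0=0$, iterate
\[
(\forall n\in\NN)\quad
\left\lfloor
\begin{array}{l}
y_n=x_n-\gamma_nB_{i_n}x_n+a_n\\
q_n=J_{\gamma_nA_{i_n}}(y_n+d_n)\\
z_n=x_n-y_n+q_n-\gamma_nB_{i_n}q_n+c_n\\
u_n=G_{i_n}z_n\\
\sigma_{n+1}=\sigma_n+\varepsilon\|x_n-q_n\|^2+\|z_n-u_n\|^2\\
x_{n+1}=\Pi_nu_n.
\end{array}
\right.
\]
\end{algorithm}

We call $0=t_0<t_1<\cdots$ \emph{sweep times} if each $i\in I$ belongs to
$\menge{i_n}{t_k\leq n<t_{k+1}}$ for all large $k$. If the indices $i_n$
are observed, such times can be found during the run: enumerate $I$ and end
sweep $k$ once its first $k+1$ elements (or all of them, if there are
fewer) have been seen.

\begin{proposition}
\label{p:1}
Assume that Problem~\ref{prob:2} has a solution and that
$\ran G_i\subset D$ for every $i\in I$. Then the orbit of
Algorithm~\ref{algo:2} is infinite and the following hold.
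\begin{enumerate}
\item\label{p:i}
If $K_\infty$ is infinite, then $(x_n)_{n\in\NN}$ converges strongly to a
solution.
\item\label{p:ii}
Let each $s_i$ be bounded on bounded sets, let $(t_k)_{k\in\NN}$ be sweep
times, and let $K_n=\{t_k\}$ for $t_k<n\leq t_{k+1}$. Then
$(x_n)_{n\in\NN}$ converges weakly to a solution.
\item\label{p:iii}
If in \ref{p:ii} we take instead $K_n=\{0,t_k\}$ and the errors vanish,
then $(x_n)_{n\in\NN}$ converges strongly to the solution nearest to
$x_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The points $q_n$ and $u_n$ lie in $D$, and $x_{n+1}$ is a convex
combination of $u_n$ and earlier iterates. Hence the orbit stays in $D$
and is infinite. Set
\[
S=\bigcap_{i\in I}\menge{x\in\HH}{f_i(x)\leq0},\quad
T_n=J_{\gamma_nA_{i_n}},\quad R_n=\Id-\gamma_nB_{i_n}.
\]
This defines an instance of Problem~\ref{prob:1} in which $Z$ is the
solution set of Problem~\ref{prob:2}. Let $Q_n$ be the projector onto
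$\menge{y\in\HH}{f_{i_n}(z_n)+\scal{y-z_n}{s_{i_n}(z_n)}\leq0}$. This set
contains $S$, and $Q_nz_n=u_n$. With $\lambda_n=1$ and $b_n=q_n-T_ny_n$,
which satisfies $\|b_n\|\leq\|d_n\|$, we obtain an instance of
Algorithm~\ref{algo:1}.

Let $i\in I$ and $x\in\HH$. Suppose that, along some infinite set of
indices $n$,
\begin{equation}
\label{e:along}
i_n=i,\quad x_n\weakly x,\quad\text{and}\quad
(s_i(z_n))\;\text{is bounded}.
\end{equation}
For these $n$, the point $p_n=T_nR_nx_n$ satisfies
\[
\gamma_n^{-1}(x_n-p_n)+B_ip_n-B_ix_n\in(A_i+B_i)p_n,
\]
and $f_i(z_n)\leq\|s_i(z_n)\|\,\|z_n-Q_nz_n\|$. By
Theorem~\ref{t:1}\ref{t:i}, the vector on the left of the inclusion tends
to $0$, $p_n\weakly x$, $z_n\weakly x$, and $\varlimsup f_i(z_n)\leq0$.
Thus \eqref{e:along} implies that $0\in A_ix+B_ix$ and $f_i(x)\leq0$.

\ref{p:i}: By Theorem~\ref{t:1}, $x_n\to\overline{x}$ and
$z_n\to\overline{x}$. Since $\partial f_i$ is locally bounded,
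\eqref{e:along} holds with $x=\overline{x}$ for every $i\in I$.

\ref{p:ii}\&\ref{p:iii}: By Theorem~\ref{t:1}\ref{t:ii}, the diameter of
$\menge{x_n}{t_k\leq n<t_{k+1}}$ is at most
$2\sqrt{\sigma_\infty-\sigma_{t_k}}$, which tends to $0$. Suppose that
$x_{k_n}\weakly x$ and let $i\in I$. For large $n$, the sweep containing
$k_n$ contains some $l_n$ with $i_{l_n}=i$, and then $x_{l_n}\weakly x$.
As $(z_n)_{n\in\NN}$ is bounded, \eqref{e:along} holds. So every weak
cluster point lies in $Z$, and we apply Theorem~\ref{t:1}\ref{t:iv} and
\ref{t:v}, respectively.
\end{proof}

\begin{remark}
If $f_i$ is the distance to a nonempty closed convex set $S_i$, then
$G_i=P_{S_i}$ and $s_i$ is bounded. Thus one stored iterate suffices to
make successive projections onto countably many intersecting sets converge
weakly, in any observed order that visits each set infinitely often. In
\ref{p:i}, the sets $K_n$ can be fixed with no knowledge of the order.
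\end{remark}

\section{Feasibility problems with limited memory}
\label{sec:4}

We now show that the memory used in Theorem~\ref{t:1}\ref{t:iii} cannot be
saved by changing the method. Throughout this section $\HH$ is infinite
dimensional. We only need the case of Problem~\ref{prob:1} in which
$T_n\equiv R_n\equiv\Id$ and
\[
S=\bigcap_{n\in\NN}H_n,\quad\text{where}\quad
H_n=\menge{x\in\HH}{\scal{x}{g_n}\geq\alpha_n}\quad\text{and}\quad
\|g_n\|=1.
\]
The sequence $(H_n)_{n\in\NN}$ is \emph{consistent} if $S\neq\emp$, and
\emph{repetitive} if each of its terms occurs infinitely often.

\begin{assumption}
\label{a:1}
The method enters iteration $n$ with a finite list $v_n$ of vectors, the
first of which is the iterate $x_n$. The list $v_0$ is fixed. The method
receives $(g_n,\alpha_n)$ and forms a list $v_{n+1}$ of linear
combinations of $g_n$ and the vectors in $v_n$. The length of $v_{n+1}$
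and the coefficients are arbitrary functions of the numbers $\alpha_k$ and
of the Gram matrices of $(v_k,g_k)$, for $0\leq k\leq n$.
\end{assumption}

No limit is put on scalar memory or on computation, and no continuity is
required. In the present setting, the assumption covers
Algorithm~\ref{algo:1} without errors, as well as the usual inertial,
Anderson, Halpern, Haugazeau, and shrinking projection schemes.

\begin{notation}
Let $(M_n)_{n\in\NN}$ be finite dimensional subspaces; for a run of a
method, $M_n$ is the span of $v_n$. We denote by $W$ the vector space of
the limits of all sequences $(p_n)_{n\in\NN}$ such that $p_n\in M_n$ and
$\sum_{n\in\NN}\|p_{n+1}-p_n\|<\pinf$. A sequence $(y_n)_{n\in\NN}$ is
\emph{compatible} if it is bounded and $y_{n+1}-y_n\perp M_{n+1}$ for
every $n\in\NN$.
\end{notation}

The proof has three steps. With limited memory, a limit which is stable
under testing by compatible sequences lies in $W$. Next, the half-spaces
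can be chosen so that $W$ misses $S$. Finally, every compatible sequence
becomes a single fixed test vector after a change of the data which the
method cannot detect. The first step is a gliding hump argument, as in
Schur's theorem on $\ell^1$.

\begin{lemma}
\label{l:1}
Suppose that $\varliminf\dim M_n<\pinf$, that $x_n\in M_n$, and that
$x_n\weakly x$. If $(\scal{x_n}{y_n})_{n\in\NN}$ converges for every
compatible sequence $(y_n)_{n\in\NN}$, then $x\in W$.
\end{lemma}

\begin{proof}
For $n<N$, define
\[
\ell(n,N)=\min\bigg\{\sum_{k=n}^{N-1}\|p_{k+1}-p_k\|\;\bigg|\;
p_k\in M_k,\;p_n=x_n,\;p_N=x_N\bigg\}.
\]
It suffices to prove that
\begin{equation}
\label{e:ell}
\lim_{n\to\pinf}\;\sup_{N>n}\ell(n,N)=0.
\end{equation}
Indeed, we can then choose $n_1<n_2<\cdots$ with
$\ell(n_j,n_{j+1})\leq2^{-j}$. Concatenating minimizers gives a sequence
of finite length through the points $x_{n_j}$, and its limit must be $x$.

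In $\HH^{N-n}$ with the sum of the norms, $\ell(n,N)$ is the distance from
$(x_{k+1}-x_k)_{n\leq k<N}$ to the subspace of all
$(p_{k+1}-p_k)_{n\leq k<N}$ with $p_k\in M_k$ and $p_n=p_N=0$. By the
Hahn--Banach theorem, this distance is attained by a functional
$(y_k)_{n\leq k<N}$ with $\|y_k\|\leq1$ that vanishes on the subspace. The
latter property means that $y_k-y_{k-1}\perp M_k$ for $n<k<N$. Extend
$(y_k)$ by constants on both sides. The result is compatible, and
summation by parts gives
\begin{equation}
\label{e:dual}
\scal{x_N}{y_N}-\scal{x_n}{y_n}
=\sum_{k=n}^{N-1}\scal{x_{k+1}-x_k}{y_k}=\ell(n,N).
\end{equation}

Suppose that \eqref{e:ell} fails. Then there are $c>0$ and
$n_1<N_1<n_2<N_2<\cdots$ with $\ell(n_j,N_j)\geq3c$. Let
$(y^j_k)_{k\in\NN}$ be the sequence just constructed for $(n_j,N_j)$. It
has a constant value $y^j_-$ for $k\leq n_j$ and a constant value $y^j_+$
for $k\geq N_j$. Passing to a subsequence, we assume that $(y^j_-)_j$ and
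$(y^j_+)_j$ converge weakly. There are also $m\in\NN$ and an infinite set
$\Lambda\subset\NN$ along which $\dim M_t=m$ and orthonormal bases of
$M_t$ converge weakly, say to $(h_1,\ldots,h_m)$. Hence
\begin{equation}
\label{e:rank}
(\forall w\in\HH)\quad\lim_{\Lambda\ni t\to\pinf}\|P_{M_t}w\|^2
=\sum_{i=1}^m\scal{w}{h_i}^2.
\end{equation}

We claim that, for every $s\in\NN$ and $\tau>0$, there are integers
$s<n<N<t$ and a compatible sequence $(w_k)_{k\in\NN}$, bounded by $4$,
such that
\begin{equation}
\label{e:hump}
w_k=0\;\;(k<s),\qquad\|w_k\|\leq\tau\;\;(k\geq t),\qquad
\scal{x_N}{w_N}-\scal{x_n}{w_n}\geq2c.
\end{equation}
For $j<l$ with $n_j>s$, put
\[
\pi=P_{M_s}(y^j_--y^l_-),\qquad
\widetilde{w}_k=y^j_k-y^l_k-\pi,\qquad
\overline{w}=y^j_+-y^l_+-\pi.
\]
Then $(\widetilde{w}_k)_{k\in\NN}$ is compatible and bounded by $4$,
$\widetilde{w}_s\perp M_s$, and $\widetilde{w}_k=\overline{w}$ for
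$k\geq N_l$. By \eqref{e:dual},
\begin{equation}
\label{e:incr}
\scal{x_{N_j}}{\widetilde{w}_{N_j}}-\scal{x_{n_j}}{\widetilde{w}_{n_j}}
\geq3c-\scal{x_{N_j}-x_{n_j}}{y^l_-+\pi}.
\end{equation}
Let first $l\to\pinf$ and then $j\to\pinf$. In this iterated limit
$\pi\to0$, because $M_s$ is finite dimensional. Hence
$\scal{\overline{w}}{h_i}\to0$ for each $i$. The last scalar product in
\eqref{e:incr} also tends to $0$, because $x_{N_j}-x_{n_j}\weakly0$. We
can therefore fix $j<l$ so that the right side of \eqref{e:incr} is at
least $2c$ and $\sum_i\scal{\overline{w}}{h_i}^2<\tau^2$. By
\eqref{e:rank}, some $t>N_l$ satisfies $\|P_{M_t}\overline{w}\|\leq\tau$.
Define
\[
w_k=0\;\;(k<s),\qquad w_k=\widetilde{w}_k\;\;(s\leq k<t),\qquad
w_k=P_{M_t}\overline{w}\;\;(k\geq t).
\]
The jumps at $s$ and $t$ are orthogonal to $M_s$ and $M_t$, respectively.
This proves the claim, with $(n,N)=(n_j,N_j)$.

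Let $\xi=\sup_k\|x_k\|$ and choose a summable sequence of numbers
$\tau_i>0$ with $2\xi\sum_i\tau_i\leq c$. Apply the claim with
$\tau=\tau_1,\tau_2,\ldots$, each time taking for $s$ the preceding value
of $t$. Let $(y_k)_{k\in\NN}$ be the sum of the resulting sequences; at
each $k$ the sum is finite. It is bounded by $4+\sum_i\tau_i$ and is
compatible. By \eqref{e:hump}, there are arbitrarily large $n<N$ with
$\scal{x_N}{y_N}-\scal{x_n}{y_n}\geq2c-2\xi\sum_i\tau_i\geq c$. This
contradicts the hypothesis.
\end{proof}

Given a method, fix an orthonormal sequence $(e_n)_{n\geq-2}$ orthogonal
to $M_0$, and set $\GG=\{e_{-1},e_{-2}\}^\perp$. The next construction
interleaves countably many waiting strategies with summable budgets, a
device familiar from algorithmic randomness \cite{Down10}.

\begin{lemma}
\label{l:2}
For every method satisfying Assumption~\ref{a:1}, there is a repetitive
sequence $(H_n)_{n\in\NN}$, with normals in $\GG$ and with
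$S\cap\GG\neq\emp$, on which
\[
\varliminf\dim M_n<\pinf\quad\Rightarrow\quad W\cap S=\emp.
\]
\end{lemma}

\begin{proof}
Let $r,L\geq1$ be integers. An \emph{$(r,L)$--path up to time $N\geq L$}
is a family of linear isometries $F_n\colon\RR^r\to M_n$
($L\leq n\leq N$) such that $\sum_{n=L}^{N-1}\|F_{n+1}-F_n\|\leq1$ in
operator norm. Infinite $(r,L)$--paths are defined likewise.

Each pair $(r,L)$ will issue half-spaces at certain times
$n_1<n_2<\cdots$, with offsets $\delta_j=2^{-r-L}/j$; we omit $(r,L)$ from
this notation. Say that the pair is \emph{ready} at time $N\geq L$ if it
has issued nothing so far, or if it has issued exactly $j\geq1$
half-spaces and every $(r,L)$--path up to time $N$ satisfies
\begin{equation}
\label{e:ready}
\sum_{n=n_j}^{N-1}\|F_{n+1}-F_n\|>\frac{\delta_j}{2L}.
\end{equation}
This depends only on what has happened before $H_N$ is chosen.

Partition $\NN$ into infinite sets, one assigned to each pair $(r,L)$ and
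one to each $k\in\NN$. Define $H_N$ recursively as follows.
\begin{itemize}
\item
If $N$ is assigned to a pair which is ready and has issued $j\geq0$
half-spaces, the pair issues
$H_N=\menge{x\in\HH}{\scal{x}{e_N}\geq\delta_{j+1}}$, and $n_{j+1}=N$.
\item
If $N$ is assigned to an integer $k<N$, then $H_N=H_k$.
\item
Otherwise, $H_N=\menge{x\in\HH}{\scal{x}{e_0}\geq0}$.
\end{itemize}
The sequence is repetitive. Since $g_k\in\{e_0,\ldots,e_k\}$, we have
$e_N\perp M_N$ for every $N\in\NN$. The vector $\sum\alpha_Ne_N$, summed
over all issuing times, is well defined because
$\sum_{r,L,j}4^{-r-L}j^{-2}<\pinf$, and it lies in $S\cap\GG$.

Suppose that $\varliminf\dim M_n<\pinf$ and $x\in W\cap S$. Every pair
issues at least once, so $x\neq0$. Finitely many sequences with linearly
independent limits are eventually linearly independent. Hence $r=\dim W$
satisfies $1\leq r\leq\varliminf\dim M_n$. Take $r$ sequences as in the
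definition of $W$ that converge to an orthonormal basis of $W$. The
Gram--Schmidt map is Lipschitz continuous near an orthonormal system.
Applying it, we obtain an infinite $(r,L)$--path for some integer
$L\geq\|x\|$.

If this pair $(r,L)$ issued infinitely many half-spaces, then by
\eqref{e:ready} the length of that path would be at least
$\sum_j\delta_j/(2L)=\pinf$. So it issues a last one, at a time $n_j$, and
it is not ready at any later time assigned to it. Thus there are
$(r,L)$--paths up to arbitrarily large times that violate \eqref{e:ready}.
The isometries from $\RR^r$ into $M_n$ form a compact set. A diagonal
extraction therefore yields an infinite $(r,L)$--path $(F_n)_{n\geq L}$
with
\[
\sum_{n\geq n_j}\|F_{n+1}-F_n\|\leq\frac{\delta_j}{2L}.
\]
Its limit $F$ is an isometry from $\RR^r$ into $W$, hence onto $W$. Write
$x=F\zeta$, where $\|\zeta\|\leq L$. Since $x\in H_{n_j}$ and
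$e_{n_j}\perp M_{n_j}$, we reach the contradiction
\[
\delta_j\leq\scal{x}{e_{n_j}}=\scal{(F-F_{n_j})\zeta}{e_{n_j}}
\leq\delta_j/2.\qedhere
\]
\end{proof}

\begin{theorem}
\label{t:2}
Consider a method that satisfies Assumption~\ref{a:1} and has the
following properties.
\begin{itemize}
\item[\textup{(a)}]
Its iterates converge weakly for every consistent sequence of half-spaces.
\item[\textup{(b)}]
The limit lies in $S$ when the sequence is also repetitive.
\end{itemize}
Then there is a consistent repetitive sequence on which
$\dim M_n\to\pinf$. In particular, the number of stored vectors tends to
infinity on this sequence.
\end{theorem}

\begin{proof}
Run the method on the sequence of Lemma~\ref{l:2} and take
$z\in S\cap\GG$. Then $M_n\subset\GG$ for every $n\in\NN$ and, by (a) and
(b), $x_n\weakly x\in S$. Suppose that $\varliminf\dim M_n<\pinf$. Then
$x\notin W$. By Lemma~\ref{l:1}, applied in $\GG$, there is a compatible
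sequence $(y_n)_{n\in\NN}$ in $\GG$ such that
$(\scal{x_n}{y_n})_{n\in\NN}$ diverges. After scaling, we may assume that
$\|y_n\|^2+\scal{y_n}{z}^2\leq1$ for every $n\in\NN$. Set
\[
\widehat{z}=z+e_{-1}\quad\text{and}\quad
\widehat{y}_n=y_n-\scal{y_n}{z}e_{-1}
+\sqrt{1-\|y_n\|^2-\scal{y_n}{z}^2}\;e_{-2}.
\]
Then $\|\widehat{y}_n\|=1$, $\widehat{y}_n\perp\widehat{z}$, and
$\widehat{y}_{n+1}-\widehat{y}_n\perp M_{n+1}$. Let $V_n$ be the
reflection with respect to $\{\widehat{y}_{n+1}-\widehat{y}_n\}^\perp$. It
maps $\widehat{y}_{n+1}$ to $\widehat{y}_n$, and it fixes $\widehat{z}$
and every point of $M_{n+1}$. Hence the unitary operators defined by
$U_0=\Id$ and $U_{n+1}=U_nV_n$ satisfy
\begin{equation}
\label{e:U}
U_n\widehat{z}=\widehat{z},\qquad U_n\widehat{y}_n=\widehat{y}_0,\qquad
U_{n+1}=U_n\;\text{ on }M_{n+1}.
\end{equation}

Now run the method on the data $(U_ng_n,\alpha_n)_{n\in\NN}$. These are
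consistent, since
\[
\scal{\widehat{z}}{U_ng_n}=\scal{\widehat{z}}{g_n}=\scal{z}{g_n}
\geq\alpha_n.
\]
The new lists are $v'_n=U_nv_n$. This is clear for $n=0$. If it holds up
to rank $n$, the two runs have seen the same offsets and Gram matrices, so
they use the same coefficients. Thus $v'_{n+1}=U_nv_{n+1}=U_{n+1}v_{n+1}$
by \eqref{e:U}. The new iterates $x'_n$ therefore satisfy
\[
\scal{x'_n}{\widehat{y}_0}=\scal{U_nx_n}{U_n\widehat{y}_n}
=\scal{x_n}{y_n}.
\]
This sequence diverges, which contradicts (a).
\end{proof}

\begin{corollary}
Let $(m_n)_{n\in\NN}$ be strictly positive integers. A method that
satisfies Assumption~\ref{a:1}, \textup{(a)}, and \textup{(b)}, and whose
list $v_n$ always has at most $m_n$ vectors, exists if and only if
$m_n\to\pinf$. In that case, there is one for which the convergence in
\textup{(a)} is strong.
\end{corollary}

\begin{proof}
Necessity follows from Theorem~\ref{t:2}. For sufficiency, use
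Algorithm~\ref{algo:1} without errors, with $Q_n=P_{H_n}$, $\lambda_n=1$,
and the sets $K_n$ of Remark~\ref{r:1}. Here
$u_n=x_n+\max\{0,\alpha_n-\scal{x_n}{g_n}\}g_n$, so Assumption~\ref{a:1}
holds with $v_n=(x_n,(x_j)_{j\in K_n})$. By Theorem~\ref{t:1}\ref{t:iii},
$x_n\to\overline{x}$ and $P_{H_n}\overline{x}\to\overline{x}$. Hence
$\overline{x}$ lies in every half-space that occurs infinitely often.
\end{proof}

\begin{remark}
The lower bound concerns deterministic methods, and the sequence on which
divergence is produced is consistent but need not be repetitive. We do not
settle whether bounded memory is possible under Assumption~\ref{a:1} when
convergence is required for repetitive sequences only. By
Proposition~\ref{p:1}\ref{p:ii}--\ref{p:iii}, it is possible if the method
is also told which constraint it receives.
\end{remark}

\end{document}
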